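# Minimax Equilibrium Tracking in Weakly Coupled Multicarrier Interference Networks over Fading Channels: An Exact Spectral Formula and a Parameter-Free Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed power control has to follow a Nash equilibrium (NE) that moves with the fading, using one interference measurement per time-slot. We determine the smallest worst-case long-run mean-square error of any deterministic algorithm, for multicarrier networks with exact feedback that satisfy a contraction condition between groups of links. The worst case is over networks of any size with a given coupling matrix, and over channels whose NE is arbitrarily close to a stationary process with given power spectra. The answer is the largest fixed point of an explicit map built from a rate-distortion curve of these spectra. Distributed algorithms approach it in all groups at once, and no centralized algorithm improves on it in any group. When every optimal error is below half the mean-square deviation of the NE from uniform power, one parameter-free rule is optimal: each transmitter sends a calibrated forecast of its own next water-filling response. As consequences, we obtain the exact worst-case threshold at which feedback becomes useless, and an error that is exponentially small in the coherence time when the NE is band-limited. The lower bound uses large networks whose cross gains may vary quickly and may depend on the algorithm.

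## I. Introduction

Iterative water-filling [2] converges to the NE of the multicarrier power control game when the channel is static and the coupling between links is a contraction [3]. Under fading, the NE moves between successive updates. Cheng and Lau [1] studied this situation for a scaled gradient algorithm over a finite-state Markov channel (FSMC). They gave an error bound of order $1/\overline N$, where $\overline N$ is the mean sojourn time, and chose the scaling matrices to minimize an upper bound on the error. Their work raises three questions, which we pose here for all algorithms and all fading spectra.

- At what fading speed does tracking become impossible?
- What is the least tracking error that can be guaranteed?
- Which algorithm guarantees it, and what must each transmitter know?

Later work has addressed related questions for time-varying games and optimization. One line bounds the error by the drift or path length of the solution [4]–[6], in some cases with lower bounds of the same order. Another builds a finite-order model of the motion into the algorithm [7], [8], identifies such a model online [9], or bounds the convergence rate that the model permits [10], [11]. The closest formulation we know is that of Casti and Zampieri [12], who design algorithms for a fixed cost translated by a signal with a known stochastic model. To our knowledge, the exact optimal error for a general spectrum, over all nonlinear algorithms, has not been determined.

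We determine it in the minimax sense, for deterministic algorithms under a contraction condition. Suppose that the links form groups, that $S_{ij}$ bounds the coupling from group $j$ to group $i$, and that the NE of group $i$ has spectral measure $\mu_i$, up to a vanishing tolerance. Theorem 2 shows that the optimal mean-square errors are the largest solution of

$$D_i=\Psi_{\mu_i}\Big(\big(\textstyle\sum_j S_{ij}\sqrt{D_j}\big)^2\Big),$$

with $\Psi_\mu$ given explicitly in (9). This solution depends on the whole network. Nevertheless, in the low-error regime specified in the theorem, it is attained by transmitters that know neither the coupling nor any channel statistics.

Several ingredients come from elsewhere. The forecasting step is an instance of defensive forecasting [13]. Calibration has been used to learn equilibria of static games [14], [15], and orthogonality of residuals also underlies self-tuning regulators [16]. The curve that enters $\Psi_\mu$ is the rate-distortion function for source-uncorrelated distortion of Derpich, Østergaard and Goodwin [17]. The proofs use quadratic multipliers from robust control [18], least favorable models from robust filtering [19], resisting oracles [20], and the scaling argument of Yates [21].

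Section II describes the model. Section III presents and analyzes the algorithm, and Section IV states the minimax theorem. Section V treats Markov and band-limited fading, and Section VI concludes. Proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\iota=\sqrt{-1}$, and logarithms are natural. We write $\oint f=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$. A polynomial $\varphi$ with coefficients $\varphi_m$ is evaluated at $e^{\iota\omega}$, and $(\varphi*\mathbf z)(n)=\sum_m\varphi_m\mathbf z(n-m)$. Inequalities between vectors hold componentwise.

## II. System Model

### A. Multicarrier Interference Network and Power Control Game

There are $K$ links and $N_F\ge2$ subcarriers. In slot $n\ge 0$, the power gain from transmitter $l$ to receiver $k$ on subcarrier $s$ is $g_{kl}^{(s)}(n)\ge0$, with $g^{(s)}_{kk}(n)>0$. The noise power is $\sigma^2>0$. Let $\mathbf A^{(s)}(n)$ have zero diagonal and off-diagonal entries $a_{kl}^{(s)}=g_{kl}^{(s)}/g_{kk}^{(s)}$. The normalized interference plus noise is

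$$I_k^{(s)}(n,\mathbf p)=\sigma^2/g_{kk}^{(s)}(n)+\sum_l a_{kl}^{(s)}(n)\,p_l^{(s)}.$$

Link $k$ chooses $\mathbf p_k\ge0$ with $\mathbf 1^T\mathbf p_k\le P_k$ to maximize $\sum_s\log(1+p_k^{(s)}/I_k^{(s)})$. Let $\mathbf p_k^\circ=(P_k/N_F)\mathbf 1$ be the uniform allocation. Let $\Pi_k$ be the Euclidean projection onto

$$\mathcal X_k=\{\mathbf x:\ \mathbf 1^T\mathbf x=0,\ \mathbf p_k^\circ+\mathbf x\ge0\}.$$

The best response is water-filling, which can be written as a projection [3]:

$$W_n(\mathbf p)_k=\mathbf p_k^\circ+\Pi_k\big(-\mathbf I_k(n,\mathbf p)\big).$$

This formula defines $W_n(\mathbf p)$ for every real $\mathbf p$. Adding a multiple of $\mathbf 1$ to the argument of $\Pi_k$ has no effect. The NEs of slot $n$ are the fixed points of $W_n$.

Partition the links into groups $\mathcal K_1,\dots,\mathcal K_L$. Put $\langle\mathbf u,\mathbf v\rangle_i=|\mathcal K_i|^{-1}\sum_{k\in\mathcal K_i}\mathbf u_k^T\mathbf v_k$, with associated norm $\|\cdot\|_i$. The same notation applies to scalar components.

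**Assumption 1 (Weak Coupling).** $\mathbf S$ is a nonnegative $L\times L$ matrix with spectral radius below one and no zero row. For all $n$ and $s$, block $(i,j)$ of $\mathbf A^{(s)}(n)$ has operator norm at most $S_{ij}$ from $\|\cdot\|_j$ to $\|\cdot\|_i$.

Projections are nonexpansive, so

$$\|W_n(\mathbf p)-W_n(\mathbf p')\|_i\le\sum_jS_{ij}\|\mathbf p-\mathbf p'\|_j.\tag{1}$$

Each slot therefore has a unique NE $\mathbf p^*(n)$. With one link per group, the spectral radius condition is the familiar one of [3], imposed uniformly in time. On the product state space of [1], it follows from the condition of [1, Corollary 1]. With a single group, Assumption 1 says that $\|\mathbf A^{(s)}(n)\|_2\le\beta$ for some $0<\beta<1$.

### B. Fading Channel Model

Let $\mathbf x(n)=\mathbf p^*(n)-\mathbf p^\circ$. Let $\boldsymbol\mu=(\mu_1,\dots,\mu_L)$ be finite symmetric measures on the frequency circle.

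**Definition 1 (Channel Class).** A channel process belongs to $\mathcal C(\mathbf S,\boldsymbol\mu,\eta)$ if Assumption 1 holds and there is a process $\tilde{\mathbf x}$ such that, for all $i,n,n'$,

$$\mathbb E\langle\tilde{\mathbf x}(n),\tilde{\mathbf x}(n')\rangle_i=\int\cos\big((n-n')\omega\big)\,d\mu_i,\qquad \mathbb E\|\mathbf x(n)-\tilde{\mathbf x}(n)\|_i^2\le\eta^2 .$$

Every stationary channel satisfying Assumption 1 belongs to such a class with $\eta=0$. No independence or Markov property is required.

### C. Algorithms and Tracking Error

As in [1], each receiver reports its received power on every subcarrier at the end of each slot, and the direct gains are known. An *algorithm* chooses a feasible $\mathbf p(n)$ as a deterministic measurable function of all reports before slot $n$ and all direct gains up to slot $n$. It is *distributed* if each link uses only its own reports and direct gains. The tracking error of group $i$ is

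$$\mathrm{MSE}_i=\limsup_{T\to\infty}\frac1T\sum_{n<T}\mathbb E\|\mathbf p(n)-\mathbf p^*(n)\|_i^2 .$$

## III. Calibrated Water-Filling and Its Tracking Performance

### A. Distributed Algorithms

Put $\mathbf q(n)=\mathbf p(n)-\mathbf p^\circ$ and $\mathbf y(n)=W_n(\mathbf p(n))-\mathbf p^\circ$. After slot $n$, link $k$ can compute $\mathbf y_k(n)$ from its own report. By (1),

$$\|\mathbf y(n)-\mathbf x(n)\|_i\le\sum_jS_{ij}\|\mathbf q(n)-\mathbf x(n)\|_j.\tag{2}$$

Simultaneous iterative water-filling sets $\mathbf q(n+1)=\mathbf y(n)$. We instead choose $\mathbf q_k$ so that the residual $\mathbf y_k-\mathbf q_k$ is empirically orthogonal to the current decision and to the link's past. In this subsection we omit the index $k$, and all sequences vanish at negative times.

**Algorithm 1 (Calibrated Water-Filling).** Initially $U_m=0$ for $m\ge0$ and $U_m'=0$ for $m\ge1$. In slot $n$:

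1. Compute $\mathbf f=\sum_{m\ge1}(m+1)^{-2}\big[U_m\mathbf q(n-m)+U'_m\mathbf y(n-m)\big]$.
2. Transmit $\mathbf p^\circ+\mathbf q(n)$, where $\mathbf q(n)$ maximizes $\frac12U_0\|\mathbf q\|^2+\mathbf f^T\mathbf q$ over $\mathcal X$.
3. From the report, form $\mathbf d(n)=\mathbf y(n)-\mathbf q(n)$. Add $\mathbf d(n)^T\mathbf q(n-m)$ to each $U_m$, and $\mathbf d(n)^T\mathbf y(n-m)$ to each $U'_m$.

If $U_0<0$, step 2 is the water-filling operation $\Pi(\mathbf f/|U_0|)$. Otherwise it puts all power on a subcarrier with the largest entry of $\mathbf f$. Steps 1 and 3 take $\mathcal O(nN_F)$ operations.

**Lemma 1 (Calibration).** For every sequence $\mathbf y(n)\in\mathcal X$, after $T$ slots $|U_m|$ and $|U'_m|$ are at most $4P^2(m+1)\sqrt T$.

*Proof:* See Appendix A.

Very fast fading calls for a second rule. Call a real polynomial $\varphi$ *admissible* if $\varphi_0>0$ and $\max_\omega|\varphi|<1$.

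**Algorithm 2 (Filtered Water-Filling).** Given an admissible $\varphi$, let $r=1/\varphi_0$ and set

$$\mathbf q'(n)=\sum_{m\ge1}\varphi_m\boldsymbol\xi(n-m),\qquad \mathbf q(n)=\Pi(\mathbf q'(n)),\qquad \boldsymbol\xi(n)=\frac{r\,(\mathbf y(n)-\mathbf q'(n))}{1-r^2}.$$

**Lemma 2 (Pathwise Error Inequality).** Let $\varphi$ be admissible. For Algorithm 1, and for Algorithm 2 run with $\varphi$, define respectively

$$r=\varphi_0,\quad Q=\frac{(1-r^2)|\varphi|^2}{1-|\varphi|^2};\qquad\qquad r=\frac1{\varphi_0},\quad Q=\frac{r^2-1}{1-|\varphi|^2}.\tag{3}$$

Then, for all sequences $\mathbf x(n),\mathbf y(n)\in\mathcal X$,

$$\sum_{n<T}\Big(r^2\|\mathbf q(n)-\mathbf x(n)\|^2-\|\mathbf y(n)-\mathbf x(n)\|^2\Big)\le\oint Q\,\|\hat{\mathbf x}_T\|^2+C_\varphi P^2\sqrt T.\tag{4}$$

Here $\hat{\mathbf x}_T(\omega)=\sum_{n<T}\mathbf x(n)e^{\iota n\omega}$, and $C_\varphi$ depends only on $\varphi$.

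*Proof:* See Appendix A.

### B. Steady-State Tracking Error

Algorithm 1 does not involve $\varphi$, so it satisfies (4) for all admissible polynomials at once. The polynomial can thus be chosen afterwards, in the analysis. Let $\Phi_i$ be the density, with respect to $d\omega/2\pi$, of the absolutely continuous part of $\mu_i$.

**Theorem 1 (Error of Calibrated Water-Filling).** Let the channel belong to $\mathcal C(\mathbf S,\boldsymbol\mu,0)$, and let group $i$ run Algorithm 1. Let $u$ be an even measurable function with $0<u\le1$ and $\log u$ integrable. Put $r^2=\exp\oint\log u$. Then

$$r^2\,\mathrm{MSE}_i\le\Big(\sum_jS_{ij}\sqrt{\mathrm{MSE}_j}\Big)^2+(1-r^2)\oint\frac{\Phi_i\,u}{1-u},\tag{5}$$

whenever the integral is finite. The integrand is taken to be zero where $\Phi_i=0$.

*Proof:* See Appendix B.

**Remark 1.** Lemma 2 holds for arbitrary $\mathbf y(n)\in\mathcal X$. Hence, if the normalized interference is measured with root-mean-square error $\zeta$, then (5) holds with $\zeta$ added inside the squared parentheses. The bound concerns long-run averages. The transient term in (4) decays only as $T^{-1/2}$ per slot.

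## IV. Tracking Error Optimization over All Algorithms

### A. The Spectral Error Function

Fix a finite symmetric measure $\mu$ whose absolutely continuous part has density $\Phi$. Let $V$ be the total mass of $\mu$, and put

$$G=\exp\oint\log\Phi,\qquad B=\Big(\oint\sqrt\Phi\Big)^2 .$$

The value $G=0$ is allowed. For $t>0$ define

$$\lambda_t=\operatorname{arsinh}\big(t\sqrt\Phi\big),\qquad R(t)=\oint\lambda_t,\qquad \Gamma(t)=\frac12\oint\Big(\sqrt{\Phi^2+\Phi/t^2}-\Phi\Big).\tag{6}$$

The pairs $(R,\Gamma)$ trace the rate-distortion curve of [17]. For $v\ge0$ let

$$\Psi_\mu^+(v)=\inf_{t>0}\Big\{e^{2R(t)}v+\big(e^{2R(t)}-1\big)\Gamma(t)\Big\},\tag{7}$$

$$\Psi_\mu^-(v)=\inf_{t>0}\Big\{e^{-2R(t)}v+\big(1-e^{-2R(t)}\big)\big(V+\Gamma(t)\big)\Big\},\tag{8}$$

$$\Psi_\mu(v)=\min\big\{\Psi_\mu^+(v),\ \Psi_\mu^-(v),\ V\big\}.\tag{9}$$

The three terms correspond to Algorithm 1, Algorithm 2 and uniform power.

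**Lemma 3 (Properties of $\Psi_\mu$).**

(a) $\Psi_\mu$ is nondecreasing and continuous. Moreover, $\Psi^+_\mu(v)\le v+B$ and $\Psi_\mu^+(0)\le G$.

(b) $\Psi_\mu(v)=V$ if and only if $v\ge V-G$.

(c) If $\Psi_\mu(v)<V/2$, then $\Psi_\mu(v)=\Psi^+_\mu(v)$.

*Proof:* See Appendix C.

For the lower bound, we need processes that stay hard to predict even when each new observation is fairly accurate.

**Definition 2 (Gaussian Model).** A Gaussian model for $\mu$ with parameters $(v,D)$ consists of a centered stationary Gaussian process $X(n)$ with spectral measure $\mu$, and increasing $\sigma$-fields $\mathcal F_n$ generated by variables jointly Gaussian with $X$. For all $n$, they satisfy

$$\operatorname{Var}(X(n)\mid\mathcal F_n)=v,\qquad \operatorname{Var}(X(n)\mid\mathcal F_{n-1})=D.$$

**Lemma 4 (Least Favorable Model).** For every $v\ge0$ there is a Gaussian model for $\mu$ whose parameters $(v',D)$ satisfy $v'\le v$ and $D\ge\Psi_\mu(v)$.

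*Proof:* See Appendix D.

### B. The Minimax Tracking Error

Let $V_i$ and $G_i$ be the quantities above for $\mu_i$. Let $\mathbf D^*$ be the largest solution of

$$D_i=\Psi_{\mu_i}\Big(\big(\textstyle\sum_jS_{ij}\sqrt{D_j}\big)^2\Big),\qquad i=1,\dots,L.\tag{10}$$

By Lemma 3(a), it exists and is the decreasing limit of the iteration started at $(V_1,\dots,V_L)$.

**Theorem 2 (Minimax Tracking Error).** Let $\mathbf S$ be as in Assumption 1, and let $\boldsymbol\mu$ be arbitrary.

(a) *Achievability.* For every $\epsilon>0$ there are $\eta>0$ and a distributed algorithm such that $\mathrm{MSE}_i\le D_i^*+\epsilon$ for all $i$ and all channels in $\mathcal C(\mathbf S,\boldsymbol\mu,\eta)$. This holds for all group sizes, numbers of subcarriers and power budgets.

(b) *Parameter-free achievability.* In (a), every group with $D_i^*<V_i/2$ can run Algorithm 1. If all groups satisfy this inequality, Algorithm 1 gives $\mathrm{MSE}_i\le D^*_i$ for all $i$ on $\mathcal C(\mathbf S,\boldsymbol\mu,0)$.

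(c) *Converse.* For all $\epsilon,\eta>0$ and $N_F\ge2$, there are group sizes and power budgets with the following property. For every deterministic algorithm, distributed or not, some channel in $\mathcal C(\mathbf S,\boldsymbol\mu,\eta)$ gives

$$\mathbb E\|\mathbf p(n)-\mathbf p^*(n)\|_i^2\ge D_i^*-\epsilon\qquad\text{for every slot }n\text{ and every group }i.$$

*Proof:* See Appendices E and F.

**Remark 2.** One channel in (c) works for all groups, so the worst-case error of one group cannot be lowered by sacrificing the others. Pooling the reports at a central controller does not lower it either.

**Remark 3.** The converse concerns the class in Definition 1, which constrains the spectrum of the NE but not the spectra of individual gains. Its channel has large groups, large budgets, constant direct gains and nonnegative cross gains. The cross gains may vary quickly, need not be stationary, and depend on the algorithm. A particular fading law may permit a smaller error. Randomized algorithms are covered only if the channel may depend on their random seed.

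## V. Analytical Examples and Discussions

The three corollaries below are proved in Appendix G.

### A. The Fading Speed at Which Tracking Fails

Uniform power uses no feedback and has error $V_i$ when $\eta=0$.

**Corollary 1 (Speed Limit).** $D_i^*=V_i$ for every $i$ if and only if $\sqrt{V_i-G_i}\le\sum_jS_{ij}\sqrt{V_j}$ for every $i$. In particular, take one group with coupling $\beta$ and NE autocorrelation $V\varrho^{|m|}$, where $V>0$ and $|\varrho|<1$. Then feedback improves on uniform power in the minimax sense if and only if $|\varrho|>\beta$.

### B. Finite-State Markov Fading

For the rest of this section, the channel is stationary and satisfies Assumption 1, and the row sums of $\mathbf S$ are at most $\beta<1$. We write

$$\mathrm{MSE}=\max_i\mathrm{MSE}_i,\qquad V=\max_iV_i,\qquad \Delta^2=\max_i\mathbb E\|\mathbf p^*(1)-\mathbf p^*(0)\|_i^2,\qquad\gamma=1-\beta^2.$$

For simultaneous iterative water-filling, (2) and the triangle inequality give

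$$\Delta^2/(1+\beta)^2\le\mathrm{MSE}\le\Delta^2/(1-\beta)^2.\tag{11}$$

**Corollary 2 (Markov Fading).** If the channel is an irreducible reversible FSMC whose transition matrix has nonnegative eigenvalues, Algorithm 1 gives

$$\mathrm{MSE}\le\frac{4\Delta^2}{\gamma}\Big(1+\log\big(1+64/\gamma^2\big)\Big)^2 .$$

For one group with coupling $\beta$ and $\gamma\le e^{-\pi}$, there is an autocorrelation $V\varrho^{|m|}$ with $0<\varrho<1$ for which $D^*\ge\Delta^2\log^2(1/\gamma)/(4\pi^2\gamma)$.

Thus the squared logarithm cannot be removed using spectral information alone. The FSMC of [1] meets the hypothesis when its transition parameter is at most $1/4$. There $\Delta^2\le\delta^2/\overline N$, where $\delta$ is the largest distance between two NEs. The order $1/\overline N$ is therefore recovered, with the actual per-slot motion of the NE in place of its diameter.

### C. Band-Limited Fading

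Let $0<\Omega<\pi$. We call $N_c=\pi/\Omega$ the coherence time.

**Corollary 3 (Band-Limited Fading).**

(a) Suppose that every $\mu_i$ is supported in $[-\Omega,\Omega]$ and that $\beta^2(1+1/N_c)<1$. Then Algorithm 1 gives

$$\mathrm{MSE}\le e\,N_c\,V\beta^{2N_c-2}.$$

For one group with coupling $\beta$ and a flat spectrum on this band, $D^*\ge V\beta^{2N_c}/N_c$.

(b) Suppose instead that the processes $a_{kl}^{(s)}$ and $\sigma^2/g_{kk}^{(s)}$ are bounded and band-limited to $[-\Omega,\Omega]$. Suppose also that the NE always uses every subcarrier of every link. Then, for $N_c$ large enough in terms of $\beta$, Algorithm 1 gives

$$\mathrm{MSE}\le C_\beta\,N_c^2\,V\beta^{2\sqrt{2N_c}}.$$

**Remark 4.** The factor $\beta^{2N_c}$ is what $N_c$ iterations guarantee on a frozen channel. Up to polynomial factors, a continuously moving band-limited NE can be tracked equally well, and in the worst case no better. In contrast, (11) shows that iterative water-filling has error of order $V/N_c^2$ for a flat spectrum.

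## VI. Conclusions

For weakly coupled multicarrier networks with exact feedback, (10) gives the minimax tracking error of deterministic algorithms in terms of the coupling matrix and the spectra of the NE. Local feedback suffices to approach this value. When every $D_i^*$ is below $V_i/2$, calibrated water-filling attains it without any model of the channel. The exact optimum remains open for a fixed fading law, and for randomized algorithms against channels that do not depend on their seed.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Let

$$\Xi=\sum_{m\ge0}\frac{U_m^2}{(m+1)^2}+\sum_{m\ge1}\frac{(U_m')^2}{(m+1)^2}.$$

Vectors in $\mathcal X$ have norm at most $P$, so each statistic changes by at most $2P^2$ per slot. Hence slot $n$ increases $\Xi$ by at most

$$2\,\mathbf d(n)^T\big(U_0\mathbf q(n)+\mathbf f\big)+16P^4.$$

The vector $U_0\mathbf q(n)+\mathbf f$ is the gradient of the objective in step 2 at its maximizer. Since $\mathcal X$ is convex and contains $\mathbf y(n)$, the first term is nonpositive. Thus $\Xi\le16P^4T$ after $T$ slots, which gives the claim. ∎

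*Lemma 2.* For $r\ne1$, let $\mathbf z=\mathbf q+(\mathbf y-\mathbf q)/(1-r^2)$. Then $\mathbf y=r^2\mathbf q+(1-r^2)\mathbf z$, and expanding the squares gives

$$r^2\|\mathbf q-\mathbf x\|^2-\|\mathbf y-\mathbf x\|^2=(1-r^2)\big(r^2\|\mathbf z-\mathbf q\|^2-\|\mathbf z-\mathbf x\|^2\big).\tag{12}$$

For Algorithm 1 we have $r=\varphi_0<1$, and

$$(\varphi*\mathbf z)(n)=r\big(\mathbf z(n)-\mathbf q(n)\big)+\Big[r\mathbf q(n)+\sum_{m\ge1}\varphi_m\mathbf z(n-m)\Big].$$

The first term is a fixed multiple of $\mathbf d(n)$. The bracket is a fixed finite combination of $\mathbf q(n-m)$ with $m\ge0$ and $\mathbf y(n-m)$ with $m\ge1$. By Lemma 1, their inner products sum to $\mathcal O(P^2\sqrt T)$. Parseval's identity, applied to $\mathbf z$ truncated at $T$, then gives

$$r^2\sum_{n<T}\|\mathbf z-\mathbf q\|^2\le\sum_{n<T}\|\varphi*\mathbf z\|^2+\mathcal O(P^2\sqrt T)\le\oint|\varphi|^2\|\hat{\mathbf z}_T\|^2+\mathcal O(P^2\sqrt T).$$

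For $0\le u<1$ and any complex vectors,

$$u\|\hat{\mathbf z}\|^2-\|\hat{\mathbf z}-\hat{\mathbf x}\|^2\le\frac{u}{1-u}\|\hat{\mathbf x}\|^2.$$

Summing (12) and taking $u=|\varphi|^2$ proves (4).

For Algorithm 2, apply (12) with $\mathbf q'$ in place of $\mathbf q$. Then $r(\mathbf z-\mathbf q')=\boldsymbol\xi$ and $\mathbf z=\varphi*\boldsymbol\xi$. The sum of (12) over $n<T$ is therefore at most

$$(r^2-1)\oint\Big(\|\varphi\hat{\boldsymbol\xi}_T-\hat{\mathbf x}_T\|^2-\|\hat{\boldsymbol\xi}_T\|^2\Big)\le(r^2-1)\oint\frac{\|\hat{\mathbf x}_T\|^2}{1-|\varphi|^2}.$$

Finally, $\|\mathbf q-\mathbf x\|\le\|\mathbf q'-\mathbf x\|$ because $\mathbf x\in\mathcal X$. ∎

## Appendix B: Proof of Theorem 1

Consider a channel in $\mathcal C(\mathbf S,\boldsymbol\mu,\eta)$. The function $T^{-1}\mathbb E\|\sum_{n<T}\tilde{\mathbf x}(n)e^{\iota n\omega}\|_i^2$ is a Fejér mean of $\mu_i$. Its average against the continuous function $Q$ therefore tends to $\int Q\,d\mu_i$.

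Average (4) over group $i$, take expectations, and use (2) and Minkowski's inequality. For either algorithm, with $r$ and $Q$ as in (3), we obtain

$$r^2\,\mathrm{MSE}_i\le\Big(\sum_jS_{ij}\sqrt{\mathrm{MSE}_j}\Big)^2+\Big(\sqrt{\textstyle\int Q\,d\mu_i}+\eta\sqrt{\max Q}\Big)^2.\tag{13}$$

Theorem 1 follows from (13) with $\eta=0$ and the next lemma.

**Lemma 5 (Polynomial Approximation).** For $u$ as in Theorem 1, there is a sequence of admissible polynomials along which

$$\varphi_0^2\to\exp\oint\log u,\qquad \limsup\int\frac{|\varphi|^2}{1-|\varphi|^2}\,d\mu\le\oint\frac{\Phi u}{1-u}.$$

*Proof:* Clip $u$ to $[\delta,1-\delta]$. Then reset it to $\delta$ on a symmetric Lebesgue-null set carrying the singular part of $\mu$. The resulting function $u_\delta$ satisfies $\oint\log u_\delta\to\oint\log u$ as $\delta\to0$, and

$$\int\frac{u_\delta}{1-u_\delta}\,d\mu\le\oint\frac{\Phi u}{1-u}+\frac{V\delta}{1-\delta}.$$

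By the theorems of Lusin and Fejér, $u_\delta$ is a limit in $(\mu+d\omega)$-measure of even trigonometric polynomials with values in $[\delta,1-\delta]$. Both integrals involving $u_\delta$ pass to this limit by bounded convergence.

By the Fejér–Riesz theorem [22], each such trigonometric polynomial equals $|\varphi|^2$ for a real polynomial $\varphi$ with $\varphi_0>0$ and no zeros in the closed unit disc. For this $\varphi$ we have $\log\varphi_0=\oint\log|\varphi|$. A diagonal choice completes the proof. ∎

## Appendix C: Proof of Lemma 3

Since $\sinh\lambda_t=t\sqrt\Phi$,

$$\Gamma=\oint\frac{1-e^{-2\lambda_t}}{4t^2}=\oint\frac{\Phi}{e^{2\lambda_t}-1}\le\frac{\min\{1,2R\}}{4t^2},\qquad R\le t\sqrt B.\tag{14}$$

Monotone convergence gives

$$\frac{e^{R}}{2t}=\exp\oint\log\frac{\sqrt\Phi+\sqrt{\Phi+t^{-2}}}{2}\longrightarrow\sqrt G\qquad(t\to\infty).\tag{15}$$

We also have

$$(e^{2R}-1)\,\Gamma\ge G,\qquad (e^{2R}-1)\,(V/2+\Gamma)\ge B.\tag{16}$$

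For the first inequality, assume $G>0$. Jensen's inequality and the concavity of $\lambda\mapsto\log(e^{2\lambda}-1)$ give

$$\log\Gamma\ge\log G-\oint\log(e^{2\lambda_t}-1)\ge\log G-\log(e^{2R}-1).$$

For the second, the Cauchy–Schwarz inequality gives

$$B\le t^{-2}\oint\sinh\lambda_t\cosh\lambda_t\cdot\oint\tanh\lambda_t\le\Big(\oint\Phi+2\Gamma\Big)R,$$

and $2R\le e^{2R}-1$.

(a) $\Psi_\mu$ is an infimum of nondecreasing affine functions. It is thus nondecreasing, concave and upper semicontinuous, and hence continuous on $[0,\infty)$. Letting $t\to0$ in (7) and using (14) gives $\Psi^+_\mu(v)\le v+B$. By (14)–(16), $(e^{2R}-1)\Gamma\to G$ as $t\to\infty$, so $\Psi_\mu^+(0)\le G$.

(b) The expression in (8) equals

$$\Theta=V+e^{-2R}\big(v-V+(e^{2R}-1)\Gamma\big).$$

If $v<V-G$, then $\Theta<V$ for large $t$. If $v\ge V-G$, then (16) gives $\Theta\ge V$ for all $t$, and also $\Psi^+_\mu(v)\ge v+G\ge V$.

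(c) Let $H=V/2+\Gamma$. If $\Theta<V/2$, then $V/2-v>(e^{2R}-1)H$. Consequently,

$$\Theta-v=(1-e^{-2R})(V/2-v+H)\ge(e^{2R}-1)H\ge B.$$

By (a), every value of $\Theta$ below $V/2$ is therefore at least $\Psi_\mu^+(v)$. ∎

## Appendix D: Proof of Lemma 4

We use two classical facts [22], [23].

- By the Szegő–Kolmogorov theorem, the one-step prediction error variance of a stationary Gaussian process is $G$, in either direction of time.
- If $\lambda$ is even and $e^{\pm\lambda}\in L^2$, there is an outer function $\psi$ with $|\psi|=e^\lambda$ on the circle and $\psi(0)=\exp\oint\lambda$. Both $\psi$ and $1/\psi$ are power series with real square-summable coefficients.

*Extreme values of $v$.* For $v=0$, let $\mathcal F_n$ be generated by $X$ up to time $n$. The parameters are $(0,G)$, and Lemma 3(a) applies.

For $v\ge V-G$, let $\mathcal F_n$ be generated by the backward innovations $X(m)-\mathbb E[X(m)\mid X(m'),\,m'>m]$ with $m\le n$. These are mutually orthogonal and have variance $G$. The variable $X(n)$ is orthogonal to those with $m<n$, and has covariance $G$ with the one at $m=n$. The parameters are thus $(V-G,V)$, which suffices.

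*Intermediate values.* Write $X$ as a sum of independent Gaussian processes $X_a$ and $X_s$, corresponding to the absolutely continuous and singular parts of $\mu$. Let $V_s=\operatorname{Var}X_s(n)$, and let $\xi(n)$ be standard Gaussian white noise.

For $t>0$, take the outer function with $|\psi|=e^{\lambda_t}$ and define real numbers $c_m$ by

$$\sum_{m\in\mathbb Z}c_me^{\iota m\omega}=\frac{\psi-1/\overline\psi}{2t}.$$

This function has modulus $\sinh(\lambda_t)/t=\sqrt\Phi$. Its negative Fourier coefficients come only from $1/\overline\psi$. Hence

$$v^+(t):=\sum_{m<0}c_m^2=\frac{\oint e^{-2\lambda_t}-e^{-2R}}{4t^2}=\frac{1-e^{-2R}}{4t^2}-\Gamma,$$

$$c_0^2=\frac{\sinh^2R}{t^2}=(e^{2R}-1)(v^++\Gamma).\tag{17}$$

We use three families of models. In each, $\mathcal F_n$ is generated by $\xi(m)$ for $m\le n$, together with the entire path of a *revealed* part of $X_s$.

1. Take $X_a(n)=\sum_mc_m\xi(n-m)$ and reveal all of $X_s$. The parameters are $(v^+,\,v^++c_0^2)$. By (17), the second parameter is the expression in (7) at $v^+$. It is therefore at least $\Psi_\mu(v^+)$.

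2. Take $X_a(n)=\sum_mc_m\xi(n+m)$ and reveal none of $X_s$. The parameters are $(v^-,\,v^-+c_0^2)$, where $v^-=V-c_0^2-v^+$. By (17), $c_0^2=(1-e^{-2R})(V+\Gamma-v^-)$. The second parameter is thus the expression in (8) at $v^-$, and is at least $\Psi_\mu(v^-)$.

3. In the first family, replace $c_m$ by the Fourier coefficients of $\sqrt\Phi$. These are symmetric, with $c_0^2=B$. Split $X_s$ into two independent parts with proportional spectra, and reveal one. With $v_0=(\oint\Phi-B)/2$, this realizes $(v,v+B)$ for every $v\in[v_0,v_0+V_s]$. Lemma 3(a) gives $v+B\ge\Psi_\mu(v)$.

The functions $v^\pm(t)$ are continuous. As $t\to\infty$, we have $v^+\le1/(4t^2)\to0$, and $c_0^2\to G$ by (15). Hence $v^-\to V-G$.

As $t\to0$, dominated convergence gives $c_0^2\to B$ and

$$v^+=\frac{\oint(e^{-2\lambda_t}-1+2\lambda_t)-(e^{-2R}-1+2R)}{4t^2}\to v_0 .$$

Here the integrand lies between $0$ and $2t^2\Phi$. It follows that $v^-\to v_0+V_s$. By the intermediate value theorem, the three families cover every $v\in(0,V-G)$. ∎

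## Appendix E: Proof of Theorem 2(a) and (b)

Define $\mathcal T(\mathbf d)_i=\Psi_{\mu_i}\big((\mathbf S\mathbf d)_i^2\big)^{1/2}$ for $\mathbf d\ge0$. This map is monotone, continuous and bounded. For $\delta>0$, let $\mathbf d^\delta$ be the largest fixed point of $\mathcal T+\delta\mathbf 1$. As $\delta\downarrow0$, these vectors decrease to a fixed point of $\mathcal T$ that is at least $\sqrt{\mathbf D^*}$, and hence equal to it.

Fix $\mathbf d=\mathbf d^\delta>0$ such that $d_i^2\le D_i^*+\epsilon$ for all $i$, and $d_i^2<V_i/2$ whenever $D_i^*<V_i/2$. Then $\Psi_{\mu_i}((\mathbf S\mathbf d)_i^2)<d_i^2$ for every $i$. Assign each group a rule according to a term that attains the minimum in (9) at $v=(\mathbf S\mathbf d)_i^2$, preferring $\Psi^+$.

If the term is $V_i$, the group transmits uniform power. Then $\mathrm{MSE}_i\le(\sqrt{V_i}+\eta)^2\le d_i^2$ for small $\eta$.

Otherwise, choose $t$ such that the expression in (7) or (8) is below $d_i^2$. Apply Lemma 5 to $u=e^{-2\lambda_t}$, for which $\exp\oint\log u=e^{-2R}$ and $\oint\Phi_iu/(1-u)=\Gamma$. This yields an admissible polynomial whose $r_i$ and $Q_i$ in (3) satisfy

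$$0\le\int Q_i\,d\mu_i<J_i:=r_i^2d_i^2-(\mathbf S\mathbf d)_i^2 .$$

The group runs Algorithm 1 in the case of $\Psi^+$, and Algorithm 2 in the case of $\Psi^-$. Put $e_i=\sqrt{\mathrm{MSE}_i}$, which is finite because the powers are bounded. For small $\eta$, (13) gives $r_i^2e_i^2\le(\mathbf S\mathbf e)_i^2+J_i$.

Suppose that $c=\max_ie_i/d_i>1$. A maximizing group does not use uniform power, so it satisfies

$$c^2r_i^2d_i^2\le c^2(\mathbf S\mathbf d)_i^2+J_i<c^2r_i^2d_i^2 .$$

This contradiction shows that $\mathbf e\le\mathbf d$, which proves (a).

By Lemma 3(c), every group with $D_i^*<V_i/2$ was assigned Algorithm 1. That algorithm does not depend on $\epsilon$, so letting $\epsilon\to0$ proves the last claim of (b). ∎

## Appendix F: Proof of Theorem 2(c)

We construct cross gains for which the NE follows the Gaussian models of Lemma 4, while the reports of slot $n$ are $\mathcal F_n$-measurable. The parameters are chosen in this order: a large integer $M$, a number $\theta<1$ close to one, a large $\Lambda$, and a large group size $K_0$.

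Every group has $K_0$ links, every budget is $N_F\Lambda$, and every direct gain is one. Below, $o(1)$ refers to $K_0\to\infty$ and is uniform in the slot and the algorithm.

*Step 1: The target process.* By Lemma 4 and (10), there are Gaussian models for $\mu_i$ with parameters $(v_i,D_i)$ such that $D_i\ge D_i^*$ and $\sqrt{v_i}\le\sum_jS_{ij}\sqrt{D_j^*}$. Therefore

$$\sqrt{v_i}=\alpha_i\sum_jS_{ij}\sqrt{D_j}\qquad\text{for some }\alpha_i\in[0,1].\tag{18}$$

Give each $k\in\mathcal K_i$ an independent copy $X_k$ of model $i$, and let $\mathcal F_n$ be the joint $\sigma$-field. Fix a unit vector $\mathbf b\perp\mathbf 1$ in $\mathbb R^{N_F}$, and put

$$\tilde{\mathbf p}_k(n)=\Lambda\mathbf 1+X_k(n)\mathbf b.$$

Then $\tilde{\mathbf p}-\mathbf p^\circ$ has spectra $\boldsymbol\mu$. In slot $n$, define

$$\hat X_k=\mathbb E[X_k(n)\mid\mathcal F_n],\qquad Y_k=\frac{\hat X_k-X_k(n)}{\sqrt{v_i}},\qquad Z_k=\frac{X_k(n)-\mathbb E[X_k(n)\mid\mathcal F_{n-1}]}{\sqrt{D_i}}.$$

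If a denominator vanishes, use a fresh independent standard normal variable instead. Each of the families $(Y_k)$ and $(Z_k)$ is i.i.d. standard normal, and $(Z_k)$ is independent of $\mathcal F_{n-1}$.

*Step 2: The gains.* Assume inductively that $\mathbf p(n)$ is $\mathcal F_{n-1}$-measurable, as it is for $n=0$. For each group and subcarrier, mark the $\lceil\sqrt{K_0}\rceil+1$ links with the largest power, breaking ties by index. The marked set $\mathcal H$ is $\mathcal F_{n-1}$-measurable and has size $\mathcal O(\sqrt{K_0})$.

Divide $\mathbb R$ into $M$ intervals, called cells, of equal standard normal probability. For $k\in\mathcal K_i$ and $l\in\mathcal K_j$ with $l\ne k$, let

$$\kappa_{kl}=\begin{cases}1,&l\in\mathcal H,\\ 1-\alpha_i+\alpha_iM\,\mathbb 1\{Y_k\text{ and }Z_l\text{ lie in the same cell}\},&l\notin\mathcal H.\end{cases}$$

Put $C_{kl}=S_{ij}\kappa_{kl}/K_0$ and $\bar C_{kl}=S_{ij}/K_0$. The diagonal entries of $\kappa$, $\mathbf C$ and $\bar{\mathbf C}$ are zero.

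Let $\bar S_i=\sum_jS_{ij}>0$, and let $[\hat X_k]$ denote $\hat X_k$ clipped to $[-\sqrt\Lambda,\sqrt\Lambda]$. With $\mathbf p^{(s)}$ the vector of powers on subcarrier $s$, define

$$\tau_k^{(s)}=1-\frac{b_s[\hat X_k]}{\theta\bar S_i\Lambda},\qquad \nu_k^{(s)}=\frac{(\bar{\mathbf C}\mathbf p^{(s)})_k}{(\mathbf C\mathbf p^{(s)})_k},$$

where $0/0=1$. Let $\delta=K_0^{-1/8}$. Let $\mathcal E$ be the event that every $\nu_k^{(s)}$ is within $\delta$ of one, and that every block of $(\kappa_{kl}/K_0)$ has row and column sums at most $1+\delta$. The cross gains are

$$a_{kl}^{(s)}(n)=\begin{cases}\theta\,\tau_k^{(s)}\nu_k^{(s)}C_{kl}&\text{on }\mathcal E,\\ \theta\,\tau_k^{(s)}\bar C_{kl}&\text{otherwise.}\end{cases}$$

Since $\tau_k^{(s)}=1+\mathcal O(\Lambda^{-1/2})$, these gains are nonnegative for large $\Lambda$. For large $\Lambda$ and $K_0$, block $(i,j)$ has row and column sums at most $S_{ij}$. Its operator norm is then at most $S_{ij}$, so Assumption 1 holds for every outcome.

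*Step 3: The reports.* Whether or not $\mathcal E$ occurs, the received power is exactly

$$\sigma^2+p_k^{(s)}+\theta\,\tau_k^{(s)}(\bar{\mathbf C}\mathbf p^{(s)})_k .$$

This is $\mathcal F_n$-measurable. Hence so is $\mathbf p(n+1)$, which completes the induction. Because $\mathbf p(n)$ is $\mathcal F_{n-1}$-measurable,

$$\mathbb E\|\mathbf p(n)-\tilde{\mathbf p}(n)\|_i^2\ge D_i\ge D_i^*\qquad\text{for all }n,i.\tag{19}$$

*Step 4: The event $\mathcal E$ has probability $1-o(1)$.* The conditions on row and column sums follow from $|\mathcal H|=\mathcal O(\sqrt{K_0})$ and Chebyshev's inequality for the cell frequencies of $Y$ and $Z$ in each group.

For $\nu$, condition on $\mathcal F_{n-1}$, and fix a group $j$, a subcarrier $s$ and a cell. Let $w$ be the total power of the group on $s$, excluding one largest entry. Every unmarked link in the group has power at most $w/\sqrt{K_0}$. Thus

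$$F=\sum_{l\in\mathcal K_j\setminus\mathcal H}\big(M\,\mathbb 1\{Z_l\in\text{cell}\}-1\big)p_l^{(s)}$$

has mean zero and variance at most $Mw^2/\sqrt{K_0}$. With probability $1-o(1)$, we have $|F|\le\delta w/4$ for all $LN_FM$ choices.

For any $k$ with $Y_k$ in the chosen cell, and for large $K_0$, it follows that

$$\Big|\sum_{l\in\mathcal K_j,\,l\ne k}(\kappa_{kl}-1)p_l^{(s)}\Big|\le|F|+\frac{Mw}{\sqrt{K_0}}\le\frac\delta2\sum_{l\in\mathcal K_j,\,l\ne k}p_l^{(s)}.$$

Multiplying by $S_{ij}/K_0$ and summing over $j$ gives $|\nu_k^{(s)}-1|\le\delta$.

*Step 5: The target is close to the NE.* Let $\chi(y)$ be the mean of a standard normal variable conditioned on the cell containing $y$. For $l\in\mathcal K_j$, the variable $X_l(n)$ equals $\sqrt{D_j}Z_l$ plus an independent centered variable.

Apply the law of large numbers to each group and cell. By the Cauchy–Schwarz inequality, the indices in $\mathcal H\cup\{k\}$ contribute $o(1)$ in probability, uniformly in $k$. Using (18), with probability $1-o(1)$ we have, for all $i$ and all $k\in\mathcal K_i$,

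$$(\mathbf C\mathbf 1)_k=\bar S_i+o(1),\qquad \sum_lC_{kl}X_l(n)=\sqrt{v_i}\,\chi(Y_k)+o(1).$$

On the intersection of this event with $\mathcal E$,

$$\begin{aligned}I_k^{(s)}(n,\tilde{\mathbf p})&=\sigma^2+\theta\tau_k^{(s)}\big(\bar S_i\Lambda+b_s\sqrt{v_i}\,\chi(Y_k)\big)+o(1)\\&=\sigma^2+\theta\bar S_i\Lambda-b_sX_k(n)+E_k^{(s)}+o(1),\end{aligned}$$

where

$$E_k^{(s)}=b_s\big(\hat X_k-[\hat X_k]\big)+b_s\sqrt{v_i}\big(\theta\chi(Y_k)-Y_k\big)-\frac{b_s^2[\hat X_k]\sqrt{v_i}\,\chi(Y_k)}{\bar S_i\Lambda}.$$

The law of $\mathbf E_k$ depends neither on $K_0$ nor on the algorithm. Since $\chi(Y_k)\to Y_k$ in $L^2$ as $M\to\infty$, the choices of $M$, $\theta$ and $\Lambda$ make $\mathbb E\|\mathbf E_k\|^2$ as small as desired.

The projection $\Pi_k$ ignores the terms that do not depend on $s$. Also, $X_k(n)\mathbf b\in\mathcal X_k$ when $|X_k(n)|\le\Lambda$. Hence, on the same event,

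$$\|W_n(\tilde{\mathbf p})_k-\tilde{\mathbf p}_k\|\le\|\mathbf E_k\|+|X_k(n)|\,\mathbb 1\{|X_k(n)|>\Lambda\}+o(1).$$

Outside this event, the left side is at most $N_F\Lambda+|X_k(n)|$, which contributes $o(1)$ in mean square. For any prescribed $\zeta>0$, the parameters can therefore be chosen so that $\mathbb E\|W_n(\tilde{\mathbf p})-\tilde{\mathbf p}\|_i^2\le\zeta^2$ for all $n$, all $i$ and all algorithms.

Let $h_i^2=\mathbb E\|\mathbf p^*(n)-\tilde{\mathbf p}(n)\|_i^2$. By (1), $\mathbf h\le\mathbf S\mathbf h+\zeta\mathbf 1$, so

$$\mathbf h\le\zeta\sum_{m\ge0}\mathbf S^m\mathbf 1.$$

For small $\zeta$, the channel thus belongs to $\mathcal C(\mathbf S,\boldsymbol\mu,\eta)$. The claim follows from (19) and the triangle inequality. ∎

## Appendix G: Proofs of the Corollaries

*Corollary 1.* By Lemma 3(b), the stated condition says exactly that $(V_1,\dots,V_L)$ solves (10). For the autocorrelation $V\varrho^{|m|}$, we have $G=(1-\varrho^2)V$. ∎

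For the remaining upper bounds, apply (5) to a group with the largest error, and write $\Phi$ for its density. This gives

$$(r^2-\beta^2)\,\mathrm{MSE}\le(1-r^2)\oint\frac{\Phi u}{1-u}.\tag{20}$$

For the lower bounds, note that $\Psi_\mu(\beta^2D)\ge D$ implies $D^*\ge D$, by monotonicity.

*Corollary 2.* Diagonalizing the transition matrix gives weights $w_m\ge0$ and eigenvalues $\varrho_m\in[0,1)$ such that

$$\Phi=\sum_m\frac{w_m(1-\varrho_m^2)}{|1-\varrho_me^{\iota\omega}|^2},\qquad 2\sum_mw_m(1-\varrho_m)\le\Delta^2.$$

Since $|1-\varrho e^{\iota\omega}|\ge(1+\varrho)|\omega|/\pi$, we get $\Phi\le\pi^2\Delta^2/(2\omega^2)$.

If $\Delta=0$, then (20) with $u=1$ gives $\mathrm{MSE}=0$. Otherwise, let $c=\gamma^2/64$, $t=c/(\sqrt2\Delta)$ and $u=e^{-2\lambda_t}$. From $\operatorname{arsinh}y\le\log(1+2y)$,

$$R\le\int_0^1\log(1+c/y)\,dy\le c\big(1+\log(1+1/c)\big)\le2\sqrt c=\gamma/4.$$

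Thus $r^2-\beta^2\ge\gamma/2$. By (14), the right side of (20) is at most $(R/t)^2\le2\Delta^2(1+\log(1+1/c))^2$. This proves the upper bound.

For the lower bound, take $1-\varrho=\pi^2\gamma/\log^2(1/\gamma)\le\gamma$. Since $|1-\varrho e^{\iota\omega}|\le1-\varrho+|\omega|$,

$$B\ge\frac{V(1-\varrho)}{\pi^2}\log^2\frac1{1-\varrho}\ge\gamma V.$$

By (16) and $\beta^2\ge1/2$,

$$\Psi^+_\mu(\beta^2V/2)\ge\beta^2(V/2+B)\ge V/2.$$

Lemma 3(c) then gives $\Psi_\mu(\beta^2V/2)\ge V/2$. Hence $D^*\ge V/2=\Delta^2/(4(1-\varrho))$, as claimed. ∎

*Corollary 3(a).* Let $r^2=\beta^2(1+1/N_c)$. Take $u=r^{2N_c}$ on the band and $u=1$ elsewhere. The right side of (20) is at most $Vr^{2N_c}\le eV\beta^{2N_c}$, which gives the upper bound.

For a flat spectrum, $\Gamma=V/(e^{2N_cR}-1)$. Therefore

$$(e^{2R}-1)\Gamma\ge\frac{V}{N_c}e^{-2N_cR},\qquad (1-e^{-2R})(V+\Gamma)\ge\frac V{N_c}.$$

Let $D=V\beta^{2N_c}/N_c$ and $v=\beta^2D$. If $e^{2R}\ge\beta^{-2}$, the first term in (7) is at least $D$. Otherwise the second term is. The expression in (8) and the value $V$ are also at least $D$. Hence $D^*\ge D$. ∎

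*Corollary 3(b).* When all subcarriers are used, water-filling is affine. The NE then satisfies $\mathbf x(n)=\mathbf c(n)+\mathbf M(n)\mathbf x(n)$, with entries of $\mathbf c$ and $\mathbf M$ that are linear in the band-limited processes. The blocks of $\mathbf M$ have norms at most $S_{ij}$. For each $\ell\ge0$,

$$\mathbf x=\sum_{m<\ell}\mathbf M^m\mathbf c+\mathbf M^\ell\mathbf x.$$

Bandwidths add when bounded band-limited sequences are multiplied, so the sum is band-limited to $[-\ell\Omega,\ell\Omega]$. The remainder has mean square at most $\beta^{2\ell}V$ in every group. Thus $\mu_i\{|\omega|>\ell\Omega\}\le\beta^{2\ell}V$.

Let $J=\lfloor\sqrt{2N_c}\rfloor-1$. For $0\le\ell<J$, set $u=(1-1/N_c)\beta^{2(J-\ell)}$ on $\ell\Omega<|\omega|\le(\ell+1)\Omega$. Set $u=1-1/N_c$ elsewhere. Then

$$\oint\frac{\Phi u}{1-u}\le N_c(J+1)\beta^{2J}V,$$

$$r^2\ge\Big(1-\frac1{N_c}\Big)\beta^{J(J+1)/N_c}\ge\Big(1-\frac1{N_c}\Big)\beta^{2-\sqrt{2/N_c}}.$$

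For large $N_c$, it follows that $r^2-\beta^2\ge c_\beta/\sqrt{N_c}$ with $c_\beta>0$. Substituting in (20) gives the claim. ∎
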